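# Multi-Class Support Vector Machine with Pure Differential Privacy: Optimal Error beyond Weight Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Choi and Lee make the all-in-one multi-class support vector machine (SVM) $(\epsilon,\delta)$-differentially private by adding Gaussian noise to its weights. Their noise diverges as $\delta\to0$. The standard replacement for $\delta=0$ has error of order $Ccd/(n\epsilon)$, for $c$ classes, $d$ features, $n$ samples and regularization parameter $C$. We show that no other choice of additive noise does better. We then propose center perturbation, which moves the center of the regularizer at random and samples from the resulting objective. It is $(\epsilon,0)$-private, needs no smoothing of the hinge loss, and runs in polynomial time. For $d\gtrsim\ln c$ its error is $O(C\sqrt c\,d/(n\epsilon))$. This saves a factor $\sqrt c$, so the average error per class is that of a single private binary SVM. A matching lower bound determines the optimal error for all sufficiently small $\delta\ge0$. The same mechanism attains the minimax excess hinge risk under pure privacy over a wide range of parameters.

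## 1 Introduction

The weights of a trained classifier can reveal its training records, and differential privacy (DP) [2] bounds this leakage. Its strongest standard form is pure DP, which has no failure probability $\delta$.

Private binary SVMs go back to Chaudhuri et al. [3] and Rubinstein et al. [4], who both obtained pure DP. With $c$ classes, training one binary classifier per class divides the privacy budget by $c$. Park et al. [1] avoid this division by solving one joint problem. Their main theorem calibrates Gaussian noise to the sensitivity of its solution. For the Crammer–Singer SVM, the resulting noise per class does not grow with $c$.

This conclusion needs $\delta>0$. Under pure DP, noise calibrated to the same sensitivity is $\sqrt c$ times larger per class than in the binary case. To our knowledge, no earlier method removes this factor for the hinge loss.

In this paper, we remove it with a mechanism that we call center perturbation. We prove that (i) it is purely private, with an error per class that is free of $c$ once $d\gtrsim\ln c$, (ii) every weight perturbation is worse by a factor of order $\sqrt c$, and (iii) its weight error and excess risk match lower bounds for all private mechanisms that output a weight matrix. Table 1 compares the rates.

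**Table 1.** Orders of error for $d\gtrsim\ln c$, where $N=n\epsilon$. Excess risk is measured against all $W$ with $\|W\|_F\le B$. The ranges of the lower bounds are given in Section 3.3.

| Method | Privacy | Weight error | Excess hinge risk |
|---|---|---|---|
| Gaussian weight perturbation [1] | $\delta>0$ | $C\sqrt{cd\ln(1/\delta)}/N$ | |
| Pure weight perturbation [3, 6], analyzed as in [12] | pure | $Ccd/N$ | $B(cd\ln c)^{1/4}/\sqrt N$ |
| Exponential mechanism [7] | pure | | $Bcd/N$ |
| Sparse-gradient method [8] | pure | | $\tilde O(B(d/N)^{1/3})$ |
| **Center perturbation (optimal)** | pure | $C\sqrt c\,d/N$ | $B\min\{\sqrt c\,d/N,\ (d\ln c)^{1/4}/\sqrt N\}$ |

## 2 Backgrounds

### 2.1 Differential Privacy

Two datasets of size $n$ are neighbors if they differ in one record. Throughout, $0<\epsilon\le1$ and $N=n\epsilon$. The symbols $O$, $\Theta$ and $\gtrsim$ hide absolute constants only.

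**Definition 1** (Differential privacy [2]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. When $\delta=0$ it is called $\epsilon$-DP, or pure.

**Remark 1** (Group privacy [2]). If $D$ and $D'$ differ in at most $h$ records, then $\Pr[\mathcal M(D)\in E]\le e^{h\epsilon}(\Pr[\mathcal M(D')\in E]+h\delta)$.

### 2.2 Multi-class Support Vector Machine

A record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in[c]$, where $c\ge2$. For $W=[w_1,\dots,w_c]\in\mathbb R^{d\times c}$, the margin and the Crammer–Singer loss [5] are
$$\operatorname{mar}_y(W;x)=\min_{k\ne y}\langle w_y-w_k,x\rangle,\qquad \ell(W;x,y)=\max\{0,\,1-\operatorname{mar}_y(W;x)\}.$$
Let $L_D$ be the average loss on a dataset $D$, and $L_P$ the expected loss under a distribution $P$. The SVM solution $\tilde W_D$ minimizes
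$$F_D(W)=\tfrac12\|W\|_F^2+C\,L_D(W).\tag{1}$$
As in the decision function of [1, Theorem 1], there is no separate bias. A bias can be included as a constant feature.

Write $\operatorname{osc}(\alpha)=\max_{k,j}(\alpha_k-\alpha_j)$ and $\|W\|_{2,1}=\sum_k\|w_k\|$. The loss is convex in $W$, and
$$|\ell(W;x,y)-\ell(V;x,y)|\le\operatorname{osc}\big((W-V)^\top x\big)\le\sqrt2\,\|W-V\|_F.\tag{2}$$
Theorems 1 and 2 use only these two properties. They therefore also cover the multinomial logistic loss and the Weston–Watkins loss divided by $c-1$.

**Remark 2** (Sensitivity). Put $\Delta=2\sqrt2\,C/n$. For neighbors, $F_{D'}-F_D$ is $\Delta$-Lipschitz by (2). Adding the strong convexity inequalities at the two minimizers, as in [11], gives
$$\|\tilde W_D-\tilde W_{D'}\|_F\le\Delta.\tag{3}$$
Theorem 1 of [1] states the sensitivity as $(2C/n)\sqrt{\lambda_{\max}(G)}$, where $G$ is the Gram matrix of the vectors $e_y-e_k$, $k\ne y$. The authors evaluate this as $\Delta$. Since $G=I+\mathbf 1\mathbf 1^\top$ has top eigenvalue $c$, the formula actually gives $2\sqrt c\,C/n$. The value $\Delta$ is nevertheless valid by (3), and we compare against it.

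## 3 Purely Private Multi-Class SVM

### 3.1 Motivation: Limits of Weight Perturbation

A *weight perturbation* releases $\tilde W_D+Z$, where the law of $Z$ does not depend on $D$. By (3), noise with density proportional to $e^{-\epsilon\|Z\|_F/\Delta}$ gives $\epsilon$-DP, and its expected norm is $cd\Delta/\epsilon$.

There is reason to hope for less noise. Each record has a subgradient supported on two columns, so gradients have $\|\cdot\|_{2,1}$-sensitivity $O(C/n)$. If the solution had the same sensitivity, independent noise on each column would suffice. However, the other records can tie the classes together, and then one record moves every column. This defeats every noise distribution.

**Proposition 1** (Limit of weight perturbation). There is an absolute constant $K$ such that the following holds for $c\ge5$, $d\ge K\ln c$ and all $n\ge n_0(c,d,C)$. If a weight perturbation $\tilde W_D+Z$ is $\epsilon$-DP, then
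$$\mathbb E\|Z\|_F\gtrsim Ccd/N.$$

### 3.2 Center Perturbation for All-in-One SVM

We therefore place the column-wise noise inside the objective. Minimizing that objective would not be private, because the minimizer can land on a data-dependent kink of the loss with positive probability. We sample instead. For a convex Lipschitz function $f$ and a matrix $U$, define the density
$$\pi_{f,U}(W)\propto\exp\Big(-\frac{\frac12\|W-U\|_F^2+f(W)}{\sigma^2}\Big).$$

**Definition 2** (Center Perturbation). Given $b,\sigma>0$, draw $U\in\mathbb R^{d\times c}$ from the density $\nu(U)\propto e^{-\|U\|_{2,1}/b}$. Then draw $\hat W\sim\pi_{CL_D,U}$. Only $\hat W$ is released.

Let $Q_f(W)=\int\nu(U)\pi_{f,U}(W)\,dU$, so that $Q_{CL_D}$ is the density of the output. Pure DP requires control of this density at every point, including very unlikely ones. The next lemma provides it: whatever output is observed, a second sample with the same hidden center stays close to that output in each direction.

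**Lemma 1.** Let $f$ be convex and Lipschitz, and fix any $W$. Draw $U$ from the density $\nu(U)\pi_{f,U}(W)/Q_f(W)$, and then draw $V\sim\pi_{f,U}$. For every matrix $H$,
$$\ln\mathbb E\,e^{\langle H,V-W\rangle}\le\sigma^2\|H\|_F^2+\frac{\sigma^2}{b}\|H\|_{2,1}.$$

By (2), replacing a record matters only through at most $c^4$ directions $H$. This gives the privacy guarantee.

**Theorem 1** (DP guarantee of center perturbation). Center perturbation satisfies pure DP with parameter
$$\frac{4C}{nb}+\frac{4\Delta\sqrt{\ln c}}{\sigma}+\frac{\Delta^2}{\sigma^2}.$$
This is at most $0.97\epsilon$ when
$$b=\frac{8C}{n\epsilon},\qquad\sigma=\frac{9\Delta\sqrt{\ln c}}{\epsilon}.\tag{4}$$

The number of classes does not enter $b$, and the dimension enters neither parameter. Under (4), the effective noise variance per coordinate is
$$\tau^2:=\sigma^2+(d+1)b^2=\big(648\ln c+64(d+1)\big)\,C^2/N^2.$$
This has the form of the Gaussian variance in [1], with $d+\ln c$ in place of $\ln(1/\delta)$. Pure weight perturbation has $cd$ in that place.

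**Theorem 2** (Utility). Under (4), the following hold for every dataset $D$ and every matrix $W$.

(a) $\ \frac12\,\mathbb E\|\hat W-\tilde W_D\|_F^2\le\mathbb E F_D(\hat W)-F_D(\tilde W_D)\le cd\,\tau^2$.

(b) $\ \mathbb E L_D(\hat W)\le L_D(W)+\dfrac{\|W\|_F^2}{2C}+\min\Big\{\dfrac{cd\,\tau^2}{C},\ 4\tau\sqrt{\ln c}\Big\}$.

(c) If $D$ consists of $n$ independent draws from $P$, then (b) holds with $L_P$ in place of $L_D$ and an extra term $4C/n$.

Suppose $d\ge\ln c$. Then (a) gives weight error $O(C\sqrt c\,d/N)$. The minimum in (b) equals $C\Phi$ for a number $\Phi$ that does not depend on $C$. Choosing $C=B/\sqrt{2\Phi}$ gives
$$\mathbb E L_D(\hat W)-\min_{\|W\|_F\le B}L_D(W)\le B\sqrt{2\Phi}=O\Big(B\min\Big\{\frac{\sqrt c\,d}{N},\ \frac{(d\ln c)^{1/4}}{\sqrt N}\Big\}\Big).\tag{5}$$
For the population risk, replace $\Phi$ by $\Phi+4/n$. This adds $O(B/\sqrt n)$ to (5).

**Proposition 2** (Computation). For every $\zeta>0$, there is an $\epsilon$-DP algorithm whose output can be coupled with the $\hat W$ of Theorem 2 at expected Frobenius distance at most $\zeta$. Its expected running time, in the real-number model, is polynomial in $n$, $c$, $d$ and $\ln(2+C/(\zeta\epsilon))$.

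### 3.3 Optimality of Center Perturbation

The lower bounds below apply to every private mechanism with outputs in $\mathbb R^{d\times c}$, with no restriction on the norm of the output. Here $K$ is a sufficiently large absolute constant.

**Theorem 3** (Optimal weight error). Let $d\ge K\ln c$ and $0\le\delta\le(cn)^{-K}$. Put $m=\min\{d,\lfloor\ln(1/\delta)\rfloor\}$, with $m=d$ when $\delta=0$. Assume $N\ge\max\{cd,Cm\}$. For every $(\epsilon,\delta)$-DP mechanism there is a dataset $D$ on which its output $\hat W$ satisfies
$$\mathbb E\|\hat W-\tilde W_D\|_F\gtrsim C\sqrt{cd\,m}/N.$$

In this range, the optimal error for releasing the SVM weights is therefore
$$\Theta\Big(\frac{C\sqrt{cd\,\min\{d,\ln(1/\delta)\}}}{n\epsilon}\Big).$$
The Gaussian mechanism of [1] attains it when $\ln(1/\delta)\le d$. Center perturbation attains it for all smaller $\delta$, including $\delta=0$.

**Theorem 4** (Optimal excess risk). Let $c\ge3$, $B\ge1$ and $K\ln c\le d\le N^{2/3}$. Put $c_*=\min\{c,\,2+N/d^{3/2}\}$. For every $\epsilon$-DP mechanism there is a dataset $D$ with
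$$\mathbb E L_D(\hat W)-\min_{\|W\|_F\le B}L_D(W)\gtrsim\min\Big\{1,\ \frac{B\sqrt c\,d}{N},\ \frac{B(d\ln c_*)^{1/4}}{\sqrt N}\Big\}.$$
The same bound holds for the excess population risk under some distribution $P$.

The output $W=0$ has excess risk at most $1$. Hence the smaller of $1$ and (5) is the minimax excess empirical risk up to the factor $(\ln c/\ln c_*)^{1/4}$. This factor is bounded when, for example, $c\le N$ and $d\le N^{0.66}$. In that range even the logarithm in (5) is necessary. All proofs are in Appendix B.

## 4 Related Works

Output and objective perturbation for SVMs were developed in [3, 4]. Hamm et al. [6] observed a class-independent sensitivity for multi-class logistic regression. Park et al. [1], the closest work, brought weight perturbation to all-in-one SVMs.

Center perturbation combines two known mechanisms. Its first step is objective perturbation with noise adapted to a norm, studied by Awan and Slavković [10] following [3, 15]. Their analysis requires bounded Hessians and does not cover the hinge loss. Its second step is the regularized exponential mechanism of Gopi et al. [9], whose guarantee needs $\delta>0$. Our contribution is that the combination is pure. For query release, Zou [16] obtains pure DP from Laplace smoothing and semi-convexity of log-probabilities. Lemma 1 relies on similar properties, with the noise applied to the center and not to the input.

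Bassily et al. [7] gave general rates for private convex optimization. Ghazi et al. [8] studied sparse gradients. Their pure-DP rate for mean estimation with $O(d)$ nonzero entries out of $cd$ is $\sqrt c\,d/N$ for large $N$, and they left open whether convex optimization admits analogous rates. Theorem 2 attains this rate for the multi-class SVM. Chen et al. [17] reduce the ambient-dimension cost of pure DP by sketching, for other structured problems. Dimension-free risk bounds for scalar predictors appear in [12, 13, 14].

The proof of Theorem 2(b) combines the observation of [12], that only the effect of noise on the scores matters, with the shifted Gaussian comparison used in PAC-Bayes margin bounds [20]. Our lower bounds use packing arguments [15] and block constructions [8], together with datasets specific to the multi-class hinge loss.

## 5 Conclusion

The all-in-one SVM can be released under pure DP with the same average error per class as one binary SVM, provided $d\gtrsim\ln c$. Center perturbation achieves this, weight perturbation cannot, and no mechanism improves on it by more than a constant.

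**Limitation and Social Impact:** The results are theoretical, and the constants are not optimized. If a value such as $\delta=10^{-5}$ is acceptable, Gaussian noise remains the better choice. The lower bounds assume $d\gtrsim\ln c$, and Theorem 4 does not cover $d>N^{2/3}$ or predictors that are not linear. The method is meant for applications that require a privacy guarantee with no failure probability.

## References

[1] J. Park, Y. Choi, J. Lee. Multi-class support vector machine with differential privacy. NeurIPS, 2025. arXiv:2510.04027.

[2] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.

[3] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[4] B. Rubinstein, P. Bartlett, L. Huang, N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. J. Privacy and Confidentiality, 2012.

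[5] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.

[6] J. Hamm, Y. Cao, M. Belkin. Learning privately from multiparty data. ICML, 2016.

[7] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[8] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

[9] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022. arXiv:2203.00263.

[10] J. Awan, A. Slavković. Structure and sensitivity in differential privacy: Comparing K-norm mechanisms. JASA, 2021.

[11] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[12] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.

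[13] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[14] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. NeurIPS, 2022.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[16] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

[17] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[18] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NIPS, 2002.

[21] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

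## Appendix A Notations

| Symbol | Meaning |
|---|---|
| $N$, $\Delta$ | $n\epsilon$ and $2\sqrt2\,C/n$ |
| $\tilde W_D$, $\hat W$ | SVM solution and private output |
| $U$, $\nu$, $b$ | random center, its density and its scale |
| $\pi_{f,U}$, $Q_f$ | output density given $U$, and averaged over $U$ |
| $\sigma$, $\tau$ | sampling scale and effective noise level |
| $e_k$, $\mathbf 1$ | basis vectors and all-ones vector of $\mathbb R^c$ |

We use the following standard facts. The first follows from [18], and the others can be found in [19].

- **(F1)** Under a density proportional to $e^{-\Psi}$ with $\Psi$ being $\sigma^{-2}$-strongly convex, a $G$-Lipschitz function has variance at most $\sigma^2G^2$.
- **(F2)** If $v$ is uniform on $\{\pm m^{-1/2}\}^m$ and $w$ is fixed, then $\Pr[\langle w,v\rangle>\gamma\|w\|]\le e^{-\gamma^2m/2}$.
- **(F3)** A $G$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\theta$ with probability at most $e^{-\theta^2/(2G^2)}$.
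- **(F4)** For a standard Gaussian vector $g$, points $y_1,\dots,y_j$ with $j\ge2$, and an absolute constant $\kappa_0>0$,
$$\kappa_0\sqrt{\ln j}\,\min_{k\ne l}\|y_k-y_l\|\le\mathbb E\max_k\langle y_k,g\rangle\le\sqrt{2\ln j}\,\max_k\|y_k\|.$$
- **(F5)** The unit sphere of a $p$-dimensional normed space has a $\frac14$-net with at most $9^p$ points.

## Appendix B Proofs

### B.1 Proof of Theorem 1

*Proof of Lemma 1.* Since $f$ is Lipschitz, $\pi_{f,U}(W)$ is positive and bounded uniformly in $U$. Thus $0<Q_f(W)<\infty$. Put $\Psi(W)=(\frac12\|W\|_F^2+f(W))/\sigma^2$ and write
$$\pi_{f,U}(W)=\exp\big(\langle U,W\rangle/\sigma^2-\Psi(W)-A(U)\big),\qquad A(U)=\ln\int e^{\langle U,V\rangle/\sigma^2-\Psi(V)}dV.$$
The Hessian of $A$ is the covariance of $\pi_{f,U}$ divided by $\sigma^4$. By (F1), it is at most $\sigma^{-2}I$. With $S=\sigma^2H$, this gives
$$A(U+S)-2A(U)+A(U-S)\le\sigma^2\|H\|_F^2.$$
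Also $\mathbb E_{V\sim\pi_{f,U}}e^{\langle H,V\rangle}=e^{A(U+S)-A(U)}$. Therefore
$$\begin{aligned}\pi_{f,U}(W)\,\mathbb E_{V\sim\pi_{f,U}}e^{\langle H,V-W\rangle}&=\exp\big(\langle U-S,W\rangle/\sigma^2-\Psi(W)+A(U+S)-2A(U)\big)\\&\le e^{\sigma^2\|H\|_F^2}\,\pi_{f,U-S}(W).\end{aligned}$$
The triangle inequality gives $\nu(U)\le e^{\|S\|_{2,1}/b}\,\nu(U-S)$. Multiply the two inequalities and integrate over $U$. The integral on the right is $Q_f(W)$, and dividing by it proves the lemma. ∎

*Proof of Theorem 1.* Let $D'$ be obtained from $D$ by replacing $(x,y)$ with $(x',y')$. Put $f=CL_D$, $f'=CL_{D'}$ and $g=f'-f$. Fix $W$. For every $U$,
$$\frac{\pi_{f',U}(W)}{\pi_{f,U}(W)}=\Big(\mathbb E_{V\sim\pi_{f,U}}e^{(g(W)-g(V))/\sigma^2}\Big)^{-1}.$$
Let $(U,V)$ be distributed as in Lemma 1 for $f$ and $W$. The expectation of the left side over $U$ is $Q_{f'}(W)/Q_f(W)$. Jensen's inequality for $u\mapsto1/u$ yields
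$$\frac{Q_f(W)}{Q_{f'}(W)}\le\mathbb E\,e^{(g(W)-g(V))/\sigma^2}.$$

Let $\mathcal H=\{x(e_k-e_j)^\top+x'(e_{k'}-e_{j'})^\top:k,j,k',j'\in[c]\}$. This set has at most $c^4$ elements, and each satisfies $\|H\|_F^2\le8$ and $\|H\|_{2,1}\le4$. By (2),
$$g(W)-g(V)\le\frac Cn M,\qquad M:=\max_{H\in\mathcal H}\langle H,V-W\rangle.$$
Put $\theta_0=C/(n\sigma^2)$ and let $\theta\ge\theta_0$. Apply Jensen's inequality, bound the maximum of the exponentials by their sum, and use Lemma 1 for each $\theta H$:
$$\ln\frac{Q_f(W)}{Q_{f'}(W)}\le\ln\mathbb Ee^{\theta_0M}\le\frac{\theta_0}{\theta}\ln\mathbb Ee^{\theta M}\le\theta_0\Big(\frac{4\ln c}{\theta}+8\sigma^2\theta+\frac{4\sigma^2}{b}\Big).$$
For $\theta=\theta_0+\sqrt{(\ln c)/2}\,/\sigma$, the right side is at most
$$8\sqrt2\,\theta_0\sigma\sqrt{\ln c}+8\sigma^2\theta_0^2+\frac{4\sigma^2\theta_0}{b}=\frac{4\Delta\sqrt{\ln c}}{\sigma}+\frac{\Delta^2}{\sigma^2}+\frac{4C}{nb}.$$
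This holds for all $W$ and all ordered pairs of neighbors. Under (4), it is at most $(\frac49+\frac1{81\ln2}+\frac12)\epsilon\le0.97\epsilon$. ∎

### B.2 Proof of Theorem 2

**(a)** Write $F=F_D$ and $\tilde W=\tilde W_D$. The first inequality is strong convexity.

For the second, fix $U$. The density $\pi_{CL_D,U}$ is locally Lipschitz with Gaussian tails, and its logarithmic gradient is $(U-\nabla F)/\sigma^2$ almost everywhere. Integration by parts gives
$$\mathbb E\big[\langle\nabla F(\hat W)-U,\hat W-\tilde W\rangle\,\big|\,U\big]=cd\,\sigma^2.$$
By strong convexity and $\langle U,Y\rangle\le\frac12\|U\|_F^2+\frac12\|Y\|_F^2$,
$$F(\hat W)-F(\tilde W)\le\langle\nabla F(\hat W),\hat W-\tilde W\rangle-\tfrac12\|\hat W-\tilde W\|_F^2\le\langle\nabla F(\hat W)-U,\hat W-\tilde W\rangle+\tfrac12\|U\|_F^2.$$
The norm of each column of $U$ has the Gamma distribution with shape $d$ and scale $b$. Hence $\mathbb E\|U\|_F^2=cd(d+1)b^2$, and (a) follows.

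**(b)** The bound with $cd\tau^2/C$ follows from (a), because $CL_D(\hat W)\le F(\hat W)$ and $F(\tilde W)\le F(W)$.

For the other bound, fix $U$. By the Gibbs variational principle, $\pi_{CL_D,U}$ minimizes
$$\mu\mapsto C\,\mathbb E_\mu L_D+\sigma^2\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(U,\sigma^2I)\big).$$
Compare it with $\mu=\mathcal N(W+U,\sigma^2I)$, whose divergence is $\|W\|_F^2/(2\sigma^2)$. Let $\Xi=U+\sigma G$, where $G$ is an independent standard Gaussian matrix. Averaging over $U$ and using (2),
$$\mathbb EL_D(\hat W)\le\mathbb EL_D(W+\Xi)+\frac{\|W\|_F^2}{2C}\le L_D(W)+\frac{\|W\|_F^2}{2C}+\sup_{\|x\|\le1}\mathbb E\operatorname{osc}(\Xi^\top x).$$

Each column of $U$ has the law of $b\sqrt\chi\,g$, where $\chi\sim\chi^2_{d+1}$ and $g\sim\mathcal N(0,I_d)$ are independent. This follows from $\int_0^\infty u^{-1/2}e^{-r^2/(2u)-u/2}du=\sqrt{2\pi}\,e^{-r}$.

Take $\theta=\sqrt{\ln c}/\tau$. Then $b^2\theta^2\le64/648<\frac12$, so for $\|x\|\le1$ and each $k$,
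$$\mathbb Ee^{\theta(\Xi^\top x)_k}\le e^{\sigma^2\theta^2/2}(1-b^2\theta^2)^{-(d+1)/2}\le e^{\tau^2\theta^2}.$$
Hence $\mathbb E\max_k(\Xi^\top x)_k\le(\ln c)/\theta+\tau^2\theta=2\tau\sqrt{\ln c}$. By symmetry, the expected oscillation is at most twice this.

**(c)** Fix $U$, a record $z$, and neighbors $D,D'$, with $f$ and $g$ as in B.1. For $\lambda\in[0,1]$, the derivative in $\lambda$ of the mean of $\ell(\cdot\,;z)$ under $\pi_{f+\lambda g,U}$ is $-\operatorname{Cov}(\ell(\cdot\,;z),g)/\sigma^2$. By Cauchy–Schwarz and (F1), its absolute value is at most $\sqrt2\,\Delta=4C/n$.

So replacing one training record changes the expected loss at any $z$ by at most $4C/n$. Exchanging a training record with an independent test record gives $\mathbb EL_P(\hat W)\le\mathbb EL_D(\hat W)+4C/n$. Now take expectations over $D$ in (b). ∎

### B.3 Proof of Proposition 2

We use [9, Theorem 2.3] with a quadratic regularizer. It applies to a density on $\mathbb R^p$ whose negative logarithm is $\frac\mu2\|\cdot-U\|^2$ plus an average of convex $G$-Lipschitz functions. From a start within distance $r$ of the mode, it reaches total variation error $\eta$ in $O\big(\frac{G^2}{\mu}\ln^2\frac{G^2(p/\mu+r^2)}{\eta}\big)$ steps. Each step uses $O(1)$ function evaluations and Gaussian draws in expectation. Here $\mu=\sigma^{-2}$ and $G=\sqrt2\,C/\sigma^2$, so $G^2/\mu\le N^2$. Starting at $U$ gives $r\le\sqrt2\,C$.

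To retain pure DP, we discretize and mix with a uniform distribution, which is a standard device (see [21]). Let $\Pi$ clip each entry to $[-R,R]$ and round it to a grid in that interval of mesh at most $\zeta/(3\sqrt{cd})$, where $R=12(C^2+cd\tau^2)/\zeta$. Let $\mathcal Y$ be the finite range of $\Pi$.

Clipping moves $W$ by at most $\|W\|_F^2/R$. Theorem 2(a) and $\|\tilde W_D\|_F\le\sqrt2\,C$ give $\mathbb E\|\hat W\|_F^2\le4(C^2+cd\tau^2)$. Hence $\mathbb E\|\Pi\hat W-\hat W\|_F\le2\zeta/3$.

With probability $\beta=\min\{\frac12,\zeta/(12R\sqrt{cd})\}$, output a uniform point of $\mathcal Y$. Otherwise draw $U$, run the sampler with $\eta=\beta\epsilon/(200|\mathcal Y|)$, and apply $\Pi$.

With exact sampling, this procedure would be $0.97\epsilon$-DP and would give every point probability at least $\beta/|\mathcal Y|$. The sampling error changes each probability by a factor in $1\pm\epsilon/200$, so the procedure is $\epsilon$-DP. Mixing and sampling error add at most $(\beta+\eta)\,2R\sqrt{cd}\le\zeta/3$ to the expected distance. Finally, $\ln(1/\eta)$ is polynomial in the stated parameters. ∎

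### B.4 Proof of Theorem 3

Fix $\gamma=\min\{1/200,\kappa/24\}$, where $\kappa$ is the absolute constant of Lemma 3 below. Take $K$ large in terms of $\gamma$. Let $d\ge K\ln c$ and $\delta\le(cn)^{-K}$, and let $m$ be as in Theorem 3. Put
$$h=\Big\lfloor\frac{\gamma^2m}{8\epsilon}\Big\rfloor\ge\frac{\gamma^2m}{16\epsilon},\qquad q=\lfloor d/m\rfloor.$$
Choose $q$ disjoint blocks of $m$ coordinates, with coordinate projections $P_1,\dots,P_q$. Let $1\le s<c$ and $t=qs$. For $i\le q$ and $k\le s$, draw independent vectors $v_{ik}$ and $a_{ik}$, each uniform on $\{\pm m^{-1/2}\}^m$ in block $i$ and zero elsewhere.

**Lemma 2.** Assume $t\le n$. Let $D$ be a dataset determined by these vectors, in which each $v_{ik}$ affects only a fixed set of $h$ positions. Let $\hat W$ be the output of an $(\epsilon,\delta)$-DP mechanism, run either on $D$ or on $n$ independent uniform draws from $D$. With probability at least $1-\gamma/t$, both of the following hold.

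- **(E1)** Any two of the $2t$ vectors have inner product at most $\gamma$ in absolute value.
- **(E2)** $\langle\hat w_k-\hat w_j,v_{ik}\rangle\le\gamma\|P_i(\hat w_k-\hat w_j)\|$ for all $i\le q$, $k\le s$ and $j\le c$.

*Proof.* By (F2), (E1) fails with probability at most $4qs^2e^{-\gamma^2m/2}$.

Fix $i,k,j$, and build a second dataset with an independent copy of $v_{ik}$. The output on that dataset is independent of $v_{ik}$. By (F2), it violates the inequality in (E2) with probability at most $e^{-\gamma^2m/2}$.

The two inputs differ in at most $X$ records. Here $X=h$ if the mechanism is run on $D$. In the sampled case, use the same indices for both datasets and condition on them. Then $X$ is binomial with parameters $n$ and $h/n$. In both cases $\mathbb Ee^{\epsilon X}\le e^{2\epsilon h}\le e^{\gamma^2m/4}$, and $X\delta\le n\delta\le\sqrt\delta\le e^{-m/2}$. By Remark 1, $\hat W$ violates the inequality with probability at most $2e^{-\gamma^2m/4}$.

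The total failure probability is thus at most $6ct\,e^{-\gamma^2m/4}$. If $m=d$, then $t<c$. Otherwise $m\ge K\ln(cn)-1$. In either case $m\ge\frac K2\ln(ct)$, which proves the claim for large $K$. ∎

*Proof of Theorem 3.* Take $s=c-1$. Then $t\ge cd/(4m)$ and $th\le cd/\epsilon\le n$. Let $D$ contain $h$ copies of each $(v_{ik},k)$, padded with records $(0,1)$, whose loss is always $1$. Put
$$\rho=Ch/n\le1,\qquad V=\sum_{i,k}v_{ik}e_k^\top,\qquad V'=\sum_{i,k}v_{ik}(e_k-e_{k+1})^\top.$$
Then $\|V\|_F^2=t$ and $\|V'\|_F\le2\sqrt t$. Assume (E1) and (E2).

Since $\ell(W;v_{ik},k)\ge1-\langle w_k-w_{k+1},v_{ik}\rangle$, every $W$ satisfies
$$F_D(W)\ge C+\tfrac12\|W\|_F^2-\rho\langle V',W\rangle.$$
By (E1), the matrix $\rho V/2$ has margin at least $\rho/4$ on each $(v_{ik},k)$. So $F_D(\rho V/2)\le C+\rho^2t/8-\rho^2t/4$. It follows that
$$\rho\langle V',\tilde W_D\rangle\ge\tfrac12\|\tilde W_D\|_F^2+\rho^2t/8.$$

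By (E2) and Cauchy–Schwarz, $\langle V',\hat W\rangle\le2\gamma\sqrt t\,\|\hat W\|_F$. Writing $\mathrm{err}=\|\hat W-\tilde W_D\|_F$, we obtain
$$\rho\langle V',\tilde W_D\rangle\le2\gamma\rho\sqrt t\,\|\tilde W_D\|_F+4\rho\sqrt t\,\mathrm{err}\le\tfrac12\|\tilde W_D\|_F^2+2\gamma^2\rho^2t+4\rho\sqrt t\,\mathrm{err}.$$
Comparing the two bounds gives $\mathrm{err}\ge\rho\sqrt t/64\gtrsim C\sqrt{cdm}/N$. This holds with probability at least $\frac12$, so some realization of $D$ proves the theorem. ∎

### B.5 Proof of Theorem 4

By (E2), a private mechanism can achieve positive margins only by placing its columns far apart. The next lemma supplies public records that charge for this.

**Lemma 3.** There is an absolute constant $\kappa>0$ with the following property. Let $s\ge1$, $\Lambda=\ln(s+1)\le d$ and $A_0=200d(s+1)$. There are vectors $\xi_1,\dots,\xi_{A_0}$ in the unit ball such that every $Y=[y_1,\dots,y_{s+1}]$ satisfies
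$$\kappa\sqrt{\frac\Lambda d}\cdot\frac1s\sum_{k\le s}r_k\ \le\ \frac1{A_0}\sum_l\operatorname{osc}(Y^\top\xi_l)\ \le\ \sqrt{\frac\Lambda d}\,\max_k\|y_k\|,$$
where $r_k=\min_{j\ne k}\|y_k-y_j\|$.

*Proof.* Let $g,g_1,\dots,g_{A_0}$ be independent standard Gaussian vectors. Put
$$\omega(Y)=\mathbb E\operatorname{osc}(Y^\top g)=2\,\mathbb E\max_k\langle y_k,g\rangle,\qquad\hat\omega(Y)=\frac1{A_0}\sum_l\operatorname{osc}(Y^\top g_l).$$
Both are seminorms, and both are unchanged when one vector is added to all columns. Since $\omega(Y)\ge\sqrt{2/\pi}\max_{k,j}\|y_k-y_j\|$, the function $\omega$ is a norm on the $ds$-dimensional space $\{\sum_ky_k=0\}$.

If $\omega(Y)=1$, then $\hat\omega(Y)$ is a $\sqrt{\pi/(2A_0)}$-Lipschitz function of $(g_l)_l$. By (F3) and (F5), $|\hat\omega-1|\le\frac14$ on a $\frac14$-net of the unit sphere of $\omega$, except with probability $2\cdot9^{ds}e^{-A_0/(16\pi)}<\frac12$. Also $\max_l\|g_l\|\le5\sqrt d$, except with probability $A_0e^{-8d}\le200de^{-7d}<\frac12$.

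Fix a realization with both properties, and set $\xi_l=g_l/(5\sqrt d)$. Approximation by the net shows that, on the unit sphere, $\hat\omega\le\frac{5/4}{3/4}=\frac53$ and $\hat\omega\ge\frac34-\frac5{12}=\frac13$. The middle expression in the lemma therefore lies between $\omega(Y)/(15\sqrt d)$ and $\omega(Y)/(3\sqrt d)$. The upper bound now follows from (F4).

For the lower bound, sort the values as $r_{(1)}\ge\dots\ge r_{(s+1)}$. For $i\le s$, the first $i+1$ points in this order have pairwise distances at least $r_{(i)}$. By (F4) and concavity of the logarithm,
$$\omega(Y)\ge\kappa_0r_{(i)}\sqrt{\ln(i+1)}\ge\kappa_0r_{(i)}\sqrt{i\Lambda/s}.$$
Summing with $\sum_{i\le s}i^{-1/2}\le2\sqrt s$ gives $\sum_{k\le s}r_k\le2s\,\omega(Y)/(\kappa_0\sqrt\Lambda)$. Take $\kappa=\kappa_0/30$. ∎

*Proof of Theorem 4.*

**Parameters.** Use the setting of Lemma 2 with $\delta=0$. Then $m=d$, there is one block, and $t=s$, so we write $v_k$ and $a_k$. Put
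$$T=N/d^{3/2}\ge1,\qquad s=\min\{c-2,\lfloor T\sqrt{\ln c_*}\rfloor\}\ge1,\qquad\Lambda=\ln(s+1).$$
In both cases of the minimum, $c_*\le s+3\le(s+1)^2$. Thus $s\le T\sqrt{2\Lambda}$, and
$$sh\le sh\sqrt{d/\Lambda}\le n/8.$$
Set
$$\rho=\min\Big\{\frac B{12\sqrt s},\frac n{4sh}\Big\}\ge\frac1{12s},\qquad J=\lceil\rho\rceil,\qquad A^*=\frac{sh}{24}\sqrt{\frac d\Lambda}.$$
Since $h\ge\gamma^2d/16$ and $d/\Lambda\ge K$, we have $A^*\ge A_0$ for large $K$. Choose a multiple $A$ of $A_0$ in $[A^*/2,A^*]$.

**Dataset.** The dataset $D$ has three parts.

- For each $k\le s$, there are $h$ groups. Each consists of one record $(\frac{v_k-a_k}2,k)$ and $J$ records $(\frac{a_k}{2J},k)$.
- For each $l\le A_0$, there are $A/A_0$ copies of the pair $(\xi_l,c),(-\xi_l,c)$.
- The remaining records are $(0,1)$.

The first two parts fit, because $sh(1+J)\le sh(\rho+2)\le n/2$ and $2A\le n/2$. Each $v_k$ appears in $h$ records, so Lemma 2 applies.

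The margin is positively homogeneous and superadditive in $x$. Hence, for any $W$, a group of class $k$ has total loss at least
$$1+J-\tfrac12\operatorname{mar}_k(W;v_k-a_k)-\tfrac12\operatorname{mar}_k(W;a_k)\ge1+J-\tfrac12\operatorname{mar}_k(W;v_k).$$
Let $Y$ consist of the first $s+1$ columns of $W$. Since $s+1<c$, a pair has total loss at least $2+\operatorname{osc}(Y^\top\xi_l)$. Equality holds if all columns after the first $s$ are zero.

**Loss of the private output.** Under (E2), $\operatorname{mar}_k(\hat W;v_k)\le\gamma r_k$, where $r_k$ is computed from the first $s+1$ columns of $\hat W$. Lemma 3 then gives
$$nL_D(\hat W)\ge n-\frac{\gamma h}2\sum_{k\le s}r_k+\frac{\kappa h}{48}\sum_{k\le s}r_k\ge n.$$
Even without (E2), we have $nL_D(\hat W)\ge n-sh(1+J)$. Since $1+J\le\rho+2\le25s\rho$,
$$n\,\mathbb EL_D(\hat W)\ge n-\gamma h(1+J)\ge n-sh\rho/8.$$

**Loss of the comparator.** Let $w_k^*=4\rho(a_k+2v_k)$ for $k\le s$, and let the other columns be zero. Then $\|w_k^*\|\le12\rho$ and $\|W^*\|_F\le B$. Under (E1),
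$$\operatorname{mar}_k(W^*;a_k)\ge4\rho(1-5\gamma)\ge2\rho,\qquad\operatorname{mar}_k(W^*;v_k-a_k)\ge4\rho(1-7\gamma)\ge0.$$
As $\rho\le J$, each group has loss at most $1+J-\rho$. By Lemma 3, the pairs have total loss at most $2A+12\rho A\sqrt{\Lambda/d}\le2A+sh\rho/2$. Therefore $nL_D(W^*)\le n-sh\rho/2$ under (E1), which has probability at least $\frac12$. Using $W=0$ otherwise, we obtain
$$n\,\mathbb E\min_{\|W\|_F\le B}L_D(W)\le n-sh\rho/4.$$

**Conclusion.** For some realization of $D$, the expected excess risk is at least
$$\frac{sh\rho}{8n}=\min\Big\{\frac{B\sqrt s\,h}{96n},\frac1{32}\Big\}.$$
Substituting $h/n\ge\gamma^2d/(16N)$ and $s\ge\frac13\min\{c,T\sqrt{\ln c_*}\}$ gives the stated bound. For the population risk, let $P$ be uniform on $D$. Then $L_P=L_D$, and the sampled case of Lemma 2 gives the same bound. ∎

### B.6 Proof of Proposition 1

We build records that force the columns of the solution into a prescribed shape, up to scaling and translation. One further record then changes the scale, which moves all columns at once.

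**The shape.** Let $r=\lfloor(c-1)/2\rfloor\ge2$. Put $S_0=\{1\}$, and split the other classes into sets $S_1,\dots,S_r$ of size two or three. Let $X_0$ be the last coordinate vector of $\mathbb R^d$. For $1\le i\le r$, let $X_i=v_i/\sqrt r$, where the $v_i$ are independent and uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$. Let $W^0$ have column $X_i$ at every class in $S_i$.

Call $v=(v_i)$ *good* if $|\langle v_i,v_j\rangle|\le\frac18$ for all $i\ne j$. By (F2), this has probability at least $\frac12$ for large $K$. Fix a good $v$.

For each pair $0\le i<j\le r$, there is a vector $u\perp X_i-X_j$ with $\langle u,X_i\rangle>\langle u,X_l\rangle$ for all $l\notin\{i,j\}$. Indeed, take $u=v_i+v_j$ if $i\ge1$, and $u=v_j+X_0/\sqrt r$ if $i=0$. In particular, no three of the $X_i$ are collinear. The inequalities are strict, so $(X_i-X_j)^\perp$ has a basis of unit vectors with the same property.

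Let $\mathcal R$ contain the record $(u,k)$ for each pair $i<j$, each vector $u$ of this basis, and each $k\in S_i\cup S_j$. Define the convex, positively homogeneous function
$$\psi(W)=-\sum_{(u,k)\in\mathcal R}\operatorname{mar}_k(W;u).$$

**The zeros of $\psi$.** Fix a pair and a basis vector $u$. Sort the scores $\langle w_k,u\rangle$, for $k\in S_i\cup S_j$, as $\alpha_1\ge\alpha_2\ge\cdots$. There are at least three of them, and their records contribute at least
$$(\alpha_2-\alpha_1)+\sum_{l\ge2}(\alpha_1-\alpha_l)=\sum_{l\ge3}(\alpha_1-\alpha_l)$$
to $\psi$. So $\psi\ge0$, and $\psi(W)=0$ forces these scores to be equal. Also $\psi(W^0)=0$, since for $W^0$ these scores tie for the maximum over all classes.

Suppose $\psi(W)=0$. Then $w_k-w_{k'}$ is parallel to $X_i-X_j$ for all $k,k'\in S_i\cup S_j$. As no three points are collinear, all columns in $S_i$ equal a single vector $Y_i$, and $Y_i-Y_j=\lambda_{ij}(X_i-X_j)$ for some scalars $\lambda_{ij}$. Summing around each triangle shows that all $\lambda_{ij}$ coincide. Hence
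$$W=\lambda\bar W+w\mathbf 1^\top$$
for some scalar $\lambda$ and vector $w$, where $\bar W$ is $W^0$ with its mean column subtracted.

**Two neighbors.** Let $D$ consist of $M$ copies of $\mathcal R$, padded with at least one record $(0,1)$. Let $D'$ replace one padding record by $(X_0,1)$. Assume $n>4C$.

On the ball $\|W\|_F<1/\sqrt2$, every loss equals one minus the margin. Thus $0$ is a local, hence global, minimizer of $F_D$. By (3), $\tilde W_{D'}$ lies in the same ball. By homogeneity, $\tilde W_{D'}=\frac Cn\Gamma_M$, where $\|\Gamma_M\|_F\le2\sqrt2$ and $\Gamma_M$ minimizes
$$\tfrac12\|\Gamma\|_F^2+M\psi(\Gamma)-\operatorname{mar}_1(\Gamma;X_0).$$

As $M\to\infty$, every limit point of $\Gamma_M$ has $\psi=0$ and minimizes the other two terms on $\{\psi=0\}$. At $\lambda\bar W+w\mathbf 1^\top$, these terms equal $\frac12\lambda^2\|\bar W\|_F^2+\frac c2\|w\|^2-\lambda$. The minimum is attained at $\bar W/\|\bar W\|_F^2$, which is a zero of $\psi$. Therefore $\Gamma_M\to\bar W/\|\bar W\|_F^2$.

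Let $V$ have column $X_i$ at the first class of each $S_i$ with $i\ge1$, and zeros elsewhere. Then $\|V\|_F=1$ and $\langle W^0,V\rangle=1$. Each $X_j$ has inner product at most $\frac1r+\frac18\le\frac58$ with $\sum_{i\ge1}X_i$, and so does the mean column of $W^0$. Hence $\langle\bar W,V\rangle\ge\frac38$. Since $\|\bar W\|_F^2\le\|W^0\|_F^2\le4$, we get
$$\langle\Gamma_M,V\rangle\ge\tfrac1{12}$$
for large $M$. There are finitely many good $v$, so one $M$ works for all of them. Together with $n>4C$, this determines $n_0$.

**Packing.** Privacy on $D$ and $D'$ gives $\Pr[Z+\frac Cn\Gamma_M\in E]\le e^\epsilon\Pr[Z\in E]$ for every event $E$. Applying this to translates of $E$, for every integer $j\ge1$,
$$\Pr\big[Z+\tfrac{jC}n\Gamma_M\in E\big]\le e^{j\epsilon}\Pr[Z\in E].$$
Take
$$j=\Big\lfloor\frac{r(d-1)}{40000\,\epsilon}\Big\rfloor,\qquad R=\frac{jC}{24n},\qquad E=\{Y:\langle Y,V\rangle>\|Y\|_F/100\}.$$
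If $\|Z\|_F\le R$, then $Z+\frac{jC}n\Gamma_M$ has inner product at least $R$ with $V$ and norm at most $73R$, so it lies in $E$. Thus $\Pr[\|Z\|_F\le R]\le e^{j\epsilon}\Pr[Z\in E]$ for every good $v$.

Now average over $v$. The matrix $V$ is a normalized vector of $r(d-1)$ independent signs, and it is independent of $Z$. By (F2),
$$\tfrac12\Pr[\|Z\|_F\le R]\le e^{j\epsilon-r(d-1)/20000}\le e^{-r(d-1)/40000}\le\tfrac14$$
for large $K$. Hence $\mathbb E\|Z\|_F\ge R/2\gtrsim Ccd/N$. ∎
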